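# CLUBS: The Exact Communication–Accuracy Trade-off for Payoff-Based Learning in Games with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who share $m$ constraints and observe only their own noisy costs must communicate to find an equilibrium. Existing payoff-based algorithms do so after every play. We determine how much accuracy each round of communication buys. In strongly monotone decision-dependent games under Slater's condition, the minimax distance to the variational Nash equilibrium after $T$ plays and $R$ rounds is, up to logarithmic factors,

$$T^{-\alpha_R},\qquad \alpha_R=\frac{1-\rho^R}{4-2\rho^R},\qquad \rho=\frac{m}{m+2}.$$

The upper bound is attained by CLUBS (**C**utting-plane **L**earning from **U**ncoupled **B**atches of **S**amples). It exchanges only constraint values, and its guarantee is polynomial in the number of players and the action dimension. The lower bound uses at most logarithmically many players and allows arbitrary messages at adaptively chosen times. Consequently, $(1+o(1))\log\log T/\log(1+2/m)$ rounds are necessary and sufficient for the centralized rate $T^{-1/4}$.

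## 1 Introduction

In a decision-dependent game, the players' actions shift the distributions that generate their costs (Perdomo et al., 2020; Narang et al., 2023). Yan & Cao (2024) added shared constraints, such as market capacities, and gave a decentralized gradient method. The SPADE paper (Anonymous, 2027) showed that players need neither gradients nor each other's actions. Its algorithm SPADE-NE uses one realized cost per play and exchanges only dual variables. It achieves regret $\mathcal O(T^{7/8})$ and average distance $\mathcal O(T^{-1/8})$ to the Nash equilibrium (NE).

SPADE-NE has short messages, but it sends one after every play. Some communication is unavoidable: if costs are decoupled, a silent player learns nothing about the others' preferences, although its equilibrium share of a resource depends on them. This leaves a basic question. *What is the best accuracy achievable with $T$ plays and $R$ rounds of communication?*

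| Method | Rounds | Scalars sent per player | Distance to NE |
|---|---|---|---|
| SPADE-NE | $T$ | $\Theta(T)$ | $\mathcal O(T^{-1/8})$ |
| **CLUBS** | any $R\ge1$ | $\widetilde{\mathcal O}(T^{\rho})$ | $\widetilde{\mathcal O}(T^{-\alpha_R})$ |
| **CLUBS** | $\mathcal O(\log\log T)$ | $\widetilde{\mathcal O}(T^{\rho})$ | $\widetilde{\mathcal O}(T^{-1/4})$ |
| **CLUBS** | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ | $\widetilde{\mathcal O}(T^{-1/4})$ |
| **Every protocol** | any $R\ge1$ | unlimited | $\widetilde\Omega(T^{-\alpha_R})$ |

Table 1: Guarantees with one noisy cost per play and $m$ shared constraints.

**Our contributions.**

1. **An algorithm for every round budget.** In §3.1 we attain the exponent $\alpha_R$. We need no potential function, no unique multiplier, and no constraint qualification beyond Slater's.
2. **A matching lower bound.** In §3.2 we show that no protocol has a better exponent, even for polyhedral action sets and linear constraints. This determines the number of rounds needed for the centralized rate up to an additive constant.
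3. **Regret with few rounds.** In §3.3 we obtain regret and constraint violation $\widetilde{\mathcal O}(T^{3/4})$ with $\mathcal O(\log\log T)$ rounds.

**Related work.** Without shared constraints, strongly monotone games can be learned silently (Bravo et al., 2018), at rate $T^{-1/4}$ under suitable smoothness (Drusvyatskiy et al., 2022). For Lipschitz gradients, this is also the optimal single-agent rate (Polyak & Tsybakov, 1990). Tatarenko & Kamgarpour (2024) obtain rates for affine shared constraints from exact cost values, with the aggregate constraint value revealed at every step; see also their follow-up (2025). Lei & Shanbhag (2018) and Yoon et al. (2025) reduce communication in games with gradient feedback and no shared constraints. We know of no earlier lower bound on communication rounds for payoff-based learning with shared constraints.

Doubly logarithmic round counts are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019). Our players may adapt to their own observations between rounds, as in collaborative bandits (Tao et al., 2019). The need for interaction in allocation problems goes back to Dobzinski et al. (2014), whose agents know their valuations.

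We borrow several tools. Our inner loop is a finite-difference version of the mini-batch proximal scheme of Lei & Shanbhag. Our output rule is an accuracy certificate in the sense of Nemirovski et al. (2010), which Gladin et al. (2023) extended to inexact Lagrangian duals. Assadi et al. (2019) use $\varepsilon$-nets for few-round linear programming. Giving each player a prefix of a hidden string is a device from round elimination (Miltersen et al., 1998).

## 2 Preliminaries

Player $i\in[n]$ chooses $\theta_i\in\Omega_i\subset\mathbb R^d$ and has performative risk $\mathrm{PR}_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;\theta)$. The players share the constraint $g(\theta):=\sum_i g_i(\theta_i)\le0$, where $g_i:\Omega_i\to\mathbb R^m$. Write $\Omega=\prod_i\Omega_i$ and $F=(\nabla_{\theta_i}\mathrm{PR}_i)_{i\in[n]}$. Unmarked norms are Euclidean.

**Definition 1 (Variational NE).** *A feasible profile $\theta^*$ is a variational NE if $\langle F(\theta^*),\theta-\theta^*\rangle\ge0$ for every feasible $\theta$.*

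**Definition 2 ($(T,R)$-protocol).** *At each of $T$ plays, player $i$ deploys $\psi_i^t\in\Omega_i$ and privately observes $J_i(\xi_i^t;\psi^t)$, where $\xi_i^t\sim\mathcal D_i(\psi^t)$ is a fresh sample. Before or after any play, any player may call a round, in which all players simultaneously broadcast arbitrary messages. At most $R$ rounds take place. At the end, player $i$ outputs $\hat\theta_i$.*

Player $i$ knows $\Omega_i$, $g_i$, $T$, $R$ and the constants below. Protocols may use private and shared randomness. As in SPADE, deployed profiles may violate the shared constraint, and the aggregate $g(\psi^t)$ is not observed.

### 2.1 Standing assumptions

All of the following hold in the setting in which SPADE-NE is analyzed.

**Assumption 1.** *Each $\Omega_i$ is compact and convex, lies within distance $C$ of the origin, and contains a ball with center $o_i$ and radius $r_0$.*

**Assumption 2.** *$F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\Omega$.*

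**Assumption 3.** *Each component of each $g_i$ is convex, and $g$ is $L_g$-Lipschitz.*

**Assumption 4.** *At every profile, each observed cost has second moment at most $V$.*

**Assumption 5.** *Slater's condition holds, and the equilibrium has a multiplier $\lambda^*\in\Lambda:=[0,\Lambda_{\max}]^m$.*

Under these assumptions $\theta^*$ exists and is unique. With $\mathcal L(\theta,\lambda):=\langle F(\theta^*),\theta-\theta^*\rangle+\langle\lambda,g(\theta)\rangle$, the multiplier satisfies

$$\mathcal L(\theta,\lambda^*)\ge0\ \ \text{for all }\theta\in\Omega,\qquad\langle\lambda^*,g(\theta^*)\rangle=0.\tag{1}$$

Let $\kappa\ge2$ bound $n,d,C,1/r_0,L,1/\mu,L_g,V$ and $\Lambda_{\max}$, and let $T\ge3$. The notation $\widetilde{\mathcal O}$ hides a factor $(\kappa\log T)^{c}$, where $c$ depends only on $m$. For the upper bounds we rescale $g$ so that $\Lambda=[0,1]^m$.

## 3 Main algorithm and results

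At a fixed price $\lambda$, the shared constraint becomes a private penalty $\langle\lambda,g_i(\theta_i)\rangle$. The resulting game can be learned silently.

**Definition 3 (Response).** *Let $W=\prod_iW_i$, where each $W_i\subseteq\Omega_i$ is nonempty, compact, convex and known to player $i$. A profile $y\in W$ is an $a$-response to $\lambda\in\Lambda$ on $W$ if*

$$\langle F(y),y-\theta\rangle+\langle\lambda,g(y)-g(\theta)\rangle\le\sqrt{\mu a}\,\|y-\theta\|\quad\text{for all }\theta\in W.\tag{2}$$

*Unless stated otherwise, $W=\Omega$.*

**Lemma 1 (Silent trials).** *For $a\in[1/T,1]$, the players can compute their respective blocks of an $a$-response without communication, with failure probability at most $T^{-2}$. This takes a predetermined number $\widetilde{\mathcal O}(a^{-2})$ of plays, each within distance $\widetilde{\mathcal O}(\sqrt a)$ of $W$.*

We call one such computation a *trial*.

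### 3.1 CLUBS: an algorithm for every round budget

Between rounds, CLUBS runs trials at many prices. It searches separately for each possible set $A\subseteq[m]$ of binding constraints, on the face $\Lambda_A:=\{\lambda\in\Lambda:\lambda_l=0\text{ for }l\notin A\}$. Volumes in $\Lambda_A$ are $|A|$-dimensional.

A *$\tau$-net* of a convex body $P\subseteq\Lambda_A$ is a finite subset meeting every ellipsoid $E\subseteq P$ with $\operatorname{vol}E\ge\tau\operatorname{vol}P$. The single point $\Lambda_\emptyset$ has volume one and is its own net. Set

$$M:=52(m+1)\frac{L^2}{\mu^2},\qquad B:=4mM+\frac{8(m+1)^2L_g}{\sqrt\mu}.$$

> **Algorithm 1 (CLUBS).** The input is a schedule $1\ge a_0\ge\dots\ge a_R\ge1/T$ with $a_R\le a_0^2$. Set $P_0^A=\Lambda_A$ for every $A$. In phase $k=1,\dots,R$:
>
> 1. **Prices.** Let $\tau_k=\big(a_k/(8mBa_{k-1})\big)^m$. Choose a smallest $\tau_k$-net of each $P_{k-1}^A$ that has positive volume.
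> 2. **Trials.** For each price $\lambda^j$ in these nets, compute an $a_k$-response $y^j$.
> 3. **One round.** Player $i$ broadcasts the vectors $g_i(y_i^j)$. Everyone forms the *cuts* $h_j(\lambda):=\langle g(y^j),\lambda-\lambda^j\rangle+2a_k$.
> 4. **Update.** Set $P_k^A=\{\lambda\in P_{k-1}^A:h_j(\lambda)\ge0\text{ for all trials }j\text{ of phase }k\}$.
>
> Finally, choose probability weights $w$ on all trials to minimize $\max_{\lambda\in\Lambda}\sum_jw_jh_j(\lambda)$. Player $i$ outputs $\hat\theta_i=\sum_jw_jy_i^j$.

Ties are broken by a common rule. Only the sums $g(y^j)$ are needed, so on a connected network each round can be implemented by one pass up and down a spanning tree.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–5 hold. For every $R\ge1$, CLUBS with a suitable schedule is a $(T,R)$-protocol with*

$$\big(\mathbb E\|\hat\theta-\theta^*\|^2\big)^{1/2}\le\widetilde{\mathcal O}(T^{-\alpha_R}),$$

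*in which each player sends $\widetilde{\mathcal O}(T^\rho)$ scalars. Another schedule gives error $\widetilde{\mathcal O}(T^{-1/4})$ with $\mathcal O(\log T)$ rounds and $\kappa^{\mathcal O_m(1)}\log T$ scalars per player.*

**Proof idea.** A convex function $G$ measures how far a price is from supporting $\theta^*$. In each phase, either the search region loses much of its volume, or many trial prices survive deep inside it. In the second case, those prices certify that a fixed fraction of the region lies in $\{G\le Ma_k\}$. Either way, the region's volume exceeds that of the target $\{G\le a_R\}$ by a factor of order at most $(a_k/a_R)^m$.

On the correct face the target has volume of order at least $a_R^{m/2}$, so we may start from $a_0=\sqrt{a_R}$. Phase $k$ costs about $(a_{k-1}/a_k)^ma_k^{-2}$ plays, and equalizing these costs gives $\alpha_R$. Appendix B has the proof. □

### 3.2 A matching lower bound

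If prices and actions were always known to comparable accuracy, refining the error from $r$ to $r'$ would take about $(r/r')^m(r')^{-4}$ plays. This suggests the exponent $\frac14\big(1-(\frac m{m+4})^R\big)$, which exceeds $\alpha_R$ for every $R\ge2$. The next theorem rules it out. For one constraint, the true exponents for $R=1,2,3$ are $1/5$, $4/17$ and $13/53$.

**Theorem 2 (Lower bound).** *Let $m,R\ge1$, $n\ge2m+3$ and $T\ge(20mn^2)^{4(m+4)n}$. There is a finite family of $n$-player games with the following properties.*

- *The games have the same polyhedral action sets, of dimension $d=5m+1$, and the same $m$ linear constraints. Observations are Gaussian with unit variance.*
- *Assumptions 1–5 hold with constants depending only on $m$.*
- *For every $(T,R)$-protocol, some game in the family has*

$$\Pr\Big(\|\hat\theta-\theta^*\|\ge T^{-\alpha_R\frac{n+4}{n-2m-2}}\Big)\ge\frac12.$$

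**Proof idea.** The equilibrium price encodes hidden digits $b_1,b_2,\dots$. Player $j$'s cost depends only on the digits before $b_j$, but the shared constraint makes its equilibrium action display $b_j$. A late digit affects costs only when the earlier players, except the nearest few, display their own digits correctly.

Payoffs carry information only from earlier players to later ones. Between rounds, therefore, no player can discover its own digit, and progress requires simultaneous correct guesses. Deeper digits also have weaker signals. Balancing these two obstacles gives $\alpha_R$. Appendix C has the proof. □

**Corollary 1 (The trade-off).** *Fix $m$ and let $T$ be large. Uniformly in $R\ge1$, the minimax expected error of $(T,R)$-protocols over games with $\kappa\le\log T$ is $T^{-\alpha_R}(\log T)^{\pm\mathcal O(1)}$. The number of rounds needed for error $T^{-1/4}(\log T)^{\mathcal O(1)}$ on this class is*

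$$\frac{\log\log T-\log\log\log T}{\log(1+2/m)}\pm\mathcal O(1).$$

*Proof.* Apply Theorem 2 with $n=\lfloor\log T/(12(m+4)\log\log T)\rfloor$. Its hypotheses hold for large $T$, and its loss relative to $T^{-\alpha_R}$ is $T^{-\mathcal O(1/n)}=(\log T)^{-\mathcal O(1)}$. Theorem 1 gives the matching upper bound. Finally,

$$\tfrac14-\alpha_R=\frac{\rho^R}{4(2-\rho^R)}\in\big[\rho^R/8,\ \rho^R/4\big].\tag{3}$$

So $T^{1/4-\alpha_R}$ is polylogarithmic exactly when $\rho^R=\mathcal O(\log\log T/\log T)$. □

### 3.3 Regret with few rounds

We now bound the cumulative measures of the SPADE paper, evaluated at the deployed actions:

$$\mathcal R_i^{\rm NE}(T)=\sum_{t=1}^T\mathbb E\big[\mathrm{PR}_i(\psi_i^t,\theta_{-i}^*)-\mathrm{PR}_i(\theta^*)\big],\qquad\mathcal R_g(T)=\mathbb E\Big\|\Big[\sum_{t=1}^Tg(\psi^t)\Big]_+\Big\|.$$

**Theorem 3 (Regret).** *Under Assumptions 1–5, a variant of CLUBS that keeps each player near its current estimate uses $\lceil(m+2)\log\log T\rceil$ rounds and satisfies $\sum_t\mathbb E\|\psi^t-\theta^*\|\le\widetilde{\mathcal O}(T^{3/4})$. Hence $\mathcal R_i^{\rm NE}(T)$ and $\mathcal R_g(T)$ are at most $\widetilde{\mathcal O}(T^{3/4})$.*

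The proof is in Appendix D.

**Conclusion.** The number of shared constraints determines the worst-case value of a round of communication. Our bounds treat $m$ as fixed and do not count local computation. For a fixed number of players, the upper and lower exponents differ by $\mathcal O(m/n)$. The exact exponent for small $n$ remains open, as does the joint trade-off with message length.

## A Auxiliary lemmas

We use two classical facts about a convex body $P$ of dimension at most $m$.

- **John (1948).** There are a point $\bar\lambda$ and an origin-centered ellipsoid $E$ with $\bar\lambda+E\subseteq P\subseteq\bar\lambda+mE$.
- **Haussler & Welzl (1987).** $P$ has a $\tau$-net of size $\mathcal O_m(\tau^{-1}\log(2/\tau))$. This is the net theorem for the uniform measure on $P$, since ellipsoids have VC dimension $\mathcal O(m^2)$.

**Proof of Lemma 1.** We first estimate $F$ at a given $\theta\in W$. For $\sigma\le r_0$, let $\theta^\sigma=(1-\sigma/r_0)\theta+(\sigma/r_0)o$. Then $\theta^\sigma+\sigma e\in\Omega$ for each of the $nd$ coordinate vectors $e$.

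On a fixed schedule, the players deploy $\theta^\sigma$ and each $\theta^\sigma+\sigma e$ a total of $\widetilde{\mathcal O}(\sigma^{-4})$ times. By median-of-means, each player estimates its risk at these profiles to within $\sigma^2$, with failure probability any desired inverse power of $\kappa T$. A difference quotient in a player's own coordinate then estimates that coordinate of $F(\theta)$ to within

$$2\sigma+L\sigma+L\|\theta^\sigma-\theta\|\le\sigma\big(2+L+2LC\sqrt n/r_0\big).$$

Put $\zeta=\sqrt{\mu a}\,\mu^2/(11L^2)$. A suitable $\sigma=\sqrt a/\kappa^{\mathcal O(1)}$ gives an estimate $\hat F$ with $\|\hat F-F(\theta)\|\le\zeta$ in $\widetilde{\mathcal O}(a^{-2})$ plays.

Let $\gamma=\mu/L^2$ and start anywhere in $W$. Using an estimate $\hat F^s$ at $\theta^s$, each player computes

$$\theta_i^{s+1}=\arg\min_{\theta_i\in W_i}\Big\{\langle\hat F_i^s,\theta_i\rangle+\langle\lambda,g_i(\theta_i)\rangle+\tfrac1{2\gamma}\|\theta_i-\theta_i^s\|^2\Big\}.$$

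Proximal maps are nonexpansive, and $\theta\mapsto\theta-\gamma F(\theta)$ contracts by the factor $\sqrt{1-\mu^2/L^2}$. Hence $D_s=\|\theta^{s+1}-\theta^s\|$ satisfies

$$D_s\le\big(1-\mu^2/(2L^2)\big)D_{s-1}+2\gamma\zeta.$$

After a predetermined $\widetilde{\mathcal O}(1)$ steps, $D_s\le5\zeta/\mu$. By the optimality condition for $y=\theta^{s+1}$, the left side of (2) is at most

$$\big(\zeta+(L+1/\gamma)D_s\big)\|y-\theta\|\le11(L/\mu)^2\zeta\,\|y-\theta\|=\sqrt{\mu a}\,\|y-\theta\|.$$

A union bound over the estimates completes the proof. □

For the analysis, define

$$G(\lambda):=\max_{\theta\in\Omega}\Big\{-\mathcal L(\theta,\lambda)-\frac\mu2\|\theta-\theta^*\|^2\Big\},\qquad\lambda\in\Lambda.\tag{4}$$

This function is convex. Taking $\theta=\theta^*$ shows that $G\ge0$, and (1) gives $G(\lambda^*)=0$.

**Lemma 2 (What a cut reveals).** *Let $y$ be an $a$-response to $\lambda$, and let $h(\lambda')=\langle g(y),\lambda'-\lambda\rangle+2a$. For every $\lambda'\in\Lambda$:*

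*(a) $h(\lambda')\ge\frac\mu4\|y-\theta^*\|^2+a-G(\lambda')$.*

*(b) $G(\lambda)\le13(L/\mu)^2\,h(\lambda^*)$.*

*(c) $G(\lambda')\le-\langle\lambda'-\lambda^*,g(\theta^*)\rangle+\frac{L_g^2}{2\mu}\|\lambda'-\lambda^*\|^2$.*

*Proof.* Write $\Delta=\|y-\theta^*\|$, and note that $h(\lambda')=\mathcal L(y,\lambda')-\mathcal L(y,\lambda)+2a$.

(a) Apply (2) with $\theta=\theta^*$. Strong monotonicity and $\langle\lambda,g(\theta^*)\rangle\le0$ give

$$\mathcal L(y,\lambda)\le\sqrt{\mu a}\,\Delta-\mu\Delta^2\le a-\tfrac34\mu\Delta^2.$$

By (4), $\mathcal L(y,\lambda')\ge-G(\lambda')-\frac\mu2\Delta^2$. Subtracting proves (a).

(b) Let $\eta=\sqrt{\mu a}+L\Delta$, so that $\Delta\le\eta/\mu$. Fix $\theta\in\Omega$ and put $t=\|\theta-\theta^*\|$. By (2) and Lipschitz continuity of $F$,

$$\mathcal L(y,\lambda)-\mathcal L(\theta,\lambda)\le\eta(\Delta+t).$$

By (1), $-\mathcal L(y,\lambda)\le h(\lambda^*)$. Therefore

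$$-\mathcal L(\theta,\lambda)-\frac\mu2t^2\le h(\lambda^*)+\frac{3\eta^2}{2\mu}\le h(\lambda^*)+\frac{12L^2}{\mu^2}\Big(a+\frac\mu4\Delta^2\Big).$$

The last bracket is at most $h(\lambda^*)$ by (a).

(c) By (1), with $t$ as above,

$$\mathcal L(\theta,\lambda')\ge\langle\lambda'-\lambda^*,g(\theta)\rangle\ge\langle\lambda'-\lambda^*,g(\theta^*)\rangle-L_g\|\lambda'-\lambda^*\|\,t.$$

Substitute this into (4) and maximize over $t$. □

## B Convergence of CLUBS (Theorem 1)

**Proposition 1.** *If every trial of Algorithm 1 succeeds, then $\|\hat\theta-\theta^*\|^2\le16(m+1)a_R/\mu$.*

*Proof.* **Step 1: a face with a large target.** Define

$$\omega=4L_g\sqrt{(m+1)a_R/\mu},\qquad A=\{l:[g(\theta^*)]_l\ge-\omega\}.$$

Complementary slackness gives $\lambda^*\in\Lambda_A$. Write $P_k=P_k^A$ and $S(a)=\{\lambda\in\Lambda_A:G(\lambda)\le a\}$. By Lemma 2(a), every cut is nonnegative on $S(a_R)$. Thus $\lambda^*\in S(a_R)\subseteq P_k$ for all $k$.

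If $\lambda\in\Lambda_A$ and $\|\lambda-\lambda^*\|_\infty\le\sqrt{a_R}/B$, then Lemma 2(c) gives

$$G(\lambda)\le\frac{m\omega\sqrt{a_R}}B+\frac{mL_g^2a_R}{2\mu B^2}\le a_R.$$

Hence $\operatorname{vol}S(a_R)\ge(\sqrt{a_R}/B)^m$. Since $a_0\ge\sqrt{a_R}$, the ratios $Q_k:=\operatorname{vol}P_k/\operatorname{vol}S(a_R)$ satisfy

$$Q_k\ge1,\qquad Q_0\le(Ba_0/a_R)^m.\tag{5}$$

Steps 2 and 3 show that

$$\text{some trial }j\text{ has }h_j\le4(m+1)a_R\text{ throughout }P_R.\tag{6}$$

If $A=\emptyset$, the phase-$R$ trial at price zero already has this property. So assume $A\ne\emptyset$ in these two steps.

**Step 2: phases in which much volume survives.** Call phase $k$ *saturated* if

$$\operatorname{vol}P_k\ge(8m)^m\tau_k\operatorname{vol}P_{k-1}.$$

For such a phase, take a John ellipsoid, so that $\bar\lambda+E\subseteq P_k\subseteq\bar\lambda+mE$. Call a trial of this phase *deep* if $\lambda^j\in\bar\lambda+\frac12E$.

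For a deep trial, $\lambda^j+\frac12E\subseteq P_k$. Since $h_j\ge0$ on $P_k$ and $h_j(\lambda^j)=2a_k$, we have $|\langle g(y^j),z\rangle|\le4a_k$ for all $z\in E$. Also $P_k-\lambda^j\subseteq(m+\frac12)E$, so

$$h_j\le4(m+1)a_k\quad\text{on }P_k.\tag{7}$$

Evaluating at $\lambda^*$ and applying Lemma 2(b) gives $\lambda^j\in S(Ma_k)$.

Use affine coordinates in which $\bar\lambda=0$ and $E$ is the unit ball. For every unit vector $z$, the ball with center $\frac38z$ and radius $\frac18$ has volume at least

$$(8m)^{-m}\operatorname{vol}P_k\ge\tau_k\operatorname{vol}P_{k-1}.$$

It therefore contains a net point. This point is deep and has inner product at least $\frac14$ with $z$. So deep trials exist, and the convex hull of their prices contains $\frac14E$. Since $S(Ma_k)$ is convex,

$$\operatorname{vol}P_k\le(4m)^m\operatorname{vol}S(Ma_k).$$

By convexity of $G$, shrinking $S(Ma_k)$ toward $\lambda^*$ by the factor $a_R/(Ma_k)$ maps it into $S(a_R)$. A saturated phase thus satisfies

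$$Q_k\le(4mMa_k/a_R)^m\le(Ba_k/a_R)^m.\tag{8}$$

**Step 3: the last phase is saturated.** We prove $Q_k\le(Ba_k/a_R)^m$ by induction. The base case is (5), and (8) handles saturated phases. If phase $k$ is not saturated, then

$$Q_k<\Big(\frac{a_k}{Ba_{k-1}}\Big)^mQ_{k-1}\le\Big(\frac{a_k}{a_R}\Big)^m,$$

which completes the induction. For $k=R$, this inequality would contradict $Q_R\ge1$. So phase $R$ is saturated, and (7) proves (6).

**Step 4: the certificate.** At each point of $\Lambda_A\setminus P_R$, some cut is negative. Together with (6), this gives $\max_{\lambda\in\Lambda_A}\min_jh_j(\lambda)\le4(m+1)a_R$. By the minimax theorem, there are probability weights $w$ with

$$\sum_jw_jh_j(\lambda)\le4(m+1)a_R\tag{9}$$

for all $\lambda\in\Lambda_A$. By Lemma 2(a), any weights satisfying (9) at $\lambda^*$ obey

$$\sum_jw_j\|y^j-\theta^*\|^2\le16(m+1)a_R/\mu.\tag{10}$$

For $l\notin A$, the coefficient of $\lambda_l$ in (9) is therefore

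$$\sum_jw_j[g(y^j)]_l\le[g(\theta^*)]_l+\omega<0.$$

So (9) holds on all of $\Lambda$. The minimizing weights chosen by the algorithm then satisfy (9) as well, and hence (10). Jensen's inequality finishes the proof. □

**Proof of Theorem 1.** By (3), we may assume $R\le\bar R:=\lceil(m+2)\log\log T\rceil$, because $\rho^{\bar R}\le1/\log T$. For a parameter $N\in[1,T]$, set

$$a_k=N^{-\frac12+(\frac12-\alpha_R)\rho^k}.$$

This schedule is nonincreasing and satisfies

$$a_0=N^{-\alpha_R},\qquad a_R=N^{-2\alpha_R},\qquad a_{k-1}^m/a_k^{m+2}=N.$$

Phase $k$ has $\widetilde{\mathcal O}((a_{k-1}/a_k)^m)$ trials, so by Lemma 1 it uses $\widetilde{\mathcal O}(N)$ plays. Choose $N=T/(\kappa\log T)^c$, with $c=c(m)$ large enough that the total is at most $T$. If this gives $N<1$, any output in $\Omega$ satisfies the claimed bound.

There are at most $T$ trials, so all succeed with probability at least $1-1/T$. Proposition 1 gives

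$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{16(m+1)}{\mu}N^{-2\alpha_R}+\frac{4nC^2}T=\widetilde{\mathcal O}(T^{-2\alpha_R}).$$

Each trial costs $m$ scalars per player, and $(a_{k-1}/a_k)^m=N^{(1-2\alpha_R)\rho^k}\le T^\rho$.

For the second claim, use $a_k=2^{-k}$ and $R=\lfloor\frac12\log_2N\rfloor$; the case $N<4$ is again trivial. Each phase has $\kappa^{\mathcal O_m(1)}$ trials, the total number of plays is $\widetilde{\mathcal O}(N)$, and $a_R\le2N^{-1/2}$. □

## C Proof of the lower bound (Theorem 2)

### C.1 The games

Write $\alpha=\alpha_R\in[\frac1{m+4},\frac14]$, and set

$$p_0=T^{\alpha/(4(n-2m-2))},\qquad p=\lceil p_0\rceil,\qquad q=p^4,\qquad\beta=q+2.$$

The hypothesis on $T$ gives $p_0\ge20mn^2$. Define the scales

$$\epsilon_l=\beta^{-(n+l)/2-2}\ \ (l\ge0),\qquad s_j=\beta^{(j-n)/2-4}\ \ (j<n),\qquad s_n=1.$$

For $j<n$, let $\delta_j=s_j\beta^{-j}=\epsilon_{j+4}$. Note that $\epsilon_l/\epsilon_{l-1}\le p^{-2}$.

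Let $\Sigma=\{1,\dots,q\}^m$, and fix a bijection $\iota:\Sigma\to\{0,\dots,p-1\}^{4m}$. For a string $c$ over $\Sigma$, define

$$X(c)=\sum_l\epsilon_l\,\iota(c_l)\in\mathbb R^{4m},\qquad\pi(c)=\sum_l\beta^{-l}c_l\in[0,1]^m.$$

The terms of index at least $l$ contribute a vector in $[0,p\epsilon_l]^{4m}$ to $X(c)$, and a vector in $[0,\beta^{1-l}]^m$ to $\pi(c)$. So if strings $c,c'$ of equal length first differ at position $l$, then

$$\|X(c)-X(c')\|\ge\epsilon_l-p\epsilon_{l+1}\ge\epsilon_l/2,\qquad\|\pi(c)-\pi(c')\|_\infty\le\beta^{1-l}.\tag{11}$$

**Actions and constraints.** Player $j$ chooses $\theta_j=(x_j,u_j,v_j)\in\mathbb R^{4m}\times\mathbb R^m\times\mathbb R$. Let

$$H_j(x,u)=\max_{c\in\Sigma^{j-1}}\Big\{\langle X(c),x\rangle-\tfrac12\|X(c)\|^2+s_j\langle\pi(c),u\rangle\Big\},$$

$$\Omega_j=\{(x,u,v):\|x\|_\infty\le1,\ \|u\|_\infty\le1,\ H_j(x,u)\le v\le m+3\},\qquad g_j(\theta_j)=-s_ju_j.$$

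**Costs.** The games are indexed by $b\in\Sigma^{n-1}$. For $i\le n-2$ and $1\le l\le n-1$, define the gates

$$\Gamma_i(u_i)=\min\Big\{1,\ \beta\operatorname{dist}_\infty\big(u_i/\delta_i-b_i,\ \mathbb R^m\setminus(0,1)^m\big)\Big\},\qquad\chi_l(\theta)=\prod_{1\le i\le l-7}\Gamma_i(u_i).$$

Empty products equal one. If $\Gamma_i(u_i)>0$, then $b_i=\lfloor u_i/\delta_i\rfloor$ coordinatewise.

Let $\varphi$ be the odd function with $\varphi'(t)=\min\{1,(2-|t|)_+\}$, so that $|\varphi|\le3/2$. Applying $\varphi$ coordinatewise, put

$$\Psi_l(x)=\epsilon_l\epsilon_{l-1}\Big\langle\iota(b_l),\ \varphi\Big(\frac{x-X(b_{<l})}{\epsilon_{l-1}}\Big)\Big\rangle.$$

The costs and distribution maps are

$$J_j(\xi_j;\theta)=\tfrac12\|\theta_j\|^2+v_j+\xi_j,\qquad\mathcal D_j(\theta)=\mathcal N\Big(-2\sum_{l<j}\chi_l(\theta)\Psi_l(x_j),\ 1\Big),$$

with independent noise across players and plays. These games are *triangular*: $\mathrm{PR}_j$ depends only on $b_{<j}$ and on the actions of players $1,\dots,j$.

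For $0\le\ell\le n-2$, let $\mathrm{PR}_j^{(\ell)}$ be the risk with all terms $l>\ell$ deleted. It is also triangular, and it depends on $b$ only through $b_{\le\ell}$. We have $|\Psi_l|\le6mp\,\epsilon_l\epsilon_{l-1}\le6m\epsilon_{l-1}^2/p$, and $\chi_l$ is nonincreasing in $l$. Hence

$$\big|\mathrm{PR}_j-\mathrm{PR}_j^{(\ell)}\big|\le\frac{24m}p\,\epsilon_\ell^2\,\chi_{\ell+1}\le\epsilon_\ell^2\,\chi_{\ell+1}.\tag{12}$$

### C.2 Their equilibria

**Lemma 3.** *Each game satisfies Assumptions 1–5 with constants depending only on $m$. Its equilibrium obeys $\|u_{n-1}^*-\delta_{n-1}b_{n-1}\|\le\delta_{n-1}/4$.*

*Proof.* **Regularity.** On the unit box, $|H_j|\le m+1$. So $\Omega_j$ is a polytope of diameter $\mathcal O(m)$ containing the unit ball around $(0,0,m+2)$. The map $g$ is linear and $2$-Lipschitz. The profile with every $\theta_j=(0,\mathbf 1,m+2)$ has $g\le-\mathbf 1$, which gives Slater's condition. Assumption 4 follows from (12) with $\ell=0$.

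The map $\nabla\Psi_l$ has norm at most $2\sqrt m\,p\epsilon_l$ and Lipschitz constant at most $p\epsilon_l/\epsilon_{l-1}\le1/p$. The function $\chi_l$ takes values in $[0,1]$, and its Lipschitz constant is at most

$$\sum_{1\le i\le l-7}\beta/\delta_i\le2/\epsilon_{l-1}.$$

Thus $\chi_l\nabla\Psi_l$ is $(5\sqrt m/p)$-Lipschitz. For $l<j$, the function $\chi_l$ does not involve $\theta_j$, so

$$F_j(\theta)=\Big(x_j-2\sum_{l<j}\chi_l(\theta)\nabla\Psi_l(x_j),\ \ u_j,\ \ 1+v_j\Big).$$

It follows that $F(\theta)-\theta$ has Lipschitz constant at most $10\sqrt m\,n^{3/2}/p\le\frac12$. Assumption 2 holds with $\mu=\frac12$ and $L=\frac32$.

**A candidate equilibrium.** Define $\theta^\circ$ by $x_j^\circ=X(b_{<j})$, by

$$u_j^\circ=s_j\big(\pi(b)-\pi(b_{<j})\big)\ \ (j<n),\qquad u_n^\circ=-\sum_{j<n}s_ju_j^\circ,$$

and by $v_j^\circ=H_j(x_j^\circ,u_j^\circ)$. For $j<n$ we have $\|s_ju_j^\circ\|_\infty\le s_j^2\beta^{1-j}=\beta^{-n-7}$. Hence $\|s_ju_j^\circ\|_\infty\le n\beta^{-n-7}$ for all $j$. Also $\theta^\circ\in\Omega$ and $g(\theta^\circ)=0$.

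The maximum defining $H_j(x_j^\circ,u_j^\circ)$ is attained at $c=b_{<j}$. Indeed, if $c$ first differs from $b_{<j}$ at position $l$, then by (11) its value is smaller by at least

$$\epsilon_l^2/8-m\beta^{1-l}\cdot n\beta^{-n-7}=\beta^{-n-l-4}\big(1/8-mn\beta^{-2}\big)>0.$$

Consequently

$$|v_j^\circ|\le2mp^2\epsilon_1^2+mn\beta^{-n-7}\le\beta^{-n-4},\qquad\|u_n^\circ\|\le\beta^{-n-4}.\tag{13}$$

For $i\le n-2$,

$$u_i^\circ/\delta_i-b_i=\sum_{l>i}\beta^{i-l}b_l\in[1/\beta,\,1-1/\beta]^m,$$

so every gate equals one at $\theta^\circ$. For $l<j$ we have $\|x_j^\circ-X(b_{<l})\|_\infty\le p\epsilon_l\le\epsilon_{l-1}$, so $\nabla\Psi_l(x_j^\circ)=\epsilon_l\iota(b_l)$. Therefore $F_j(\theta^\circ)=(-x_j^\circ,u_j^\circ,1+v_j^\circ)$, which we split as

$$F_j(\theta^\circ)=\big(-X(b_{<j}),\,-s_j\pi(b_{<j}),\,1\big)+\big(0,\,s_j\pi(b),\,0\big)+\nu_j.$$

Here $\nu_j=(0,0,v_j^\circ)$ for $j<n$, and $\nu_n=(0,u_n^\circ,v_n^\circ)$.

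Pair this decomposition with $\theta_j^*-\theta_j^\circ$ and sum over $j$. The first vector is the inward normal of a constraint of $\Omega_j$ that is tight at $\theta_j^\circ$, so its contribution is nonnegative. The second vectors contribute $-\langle\pi(b),g(\theta^*)\rangle\ge0$. Hence $\langle F(\theta^\circ)-\nu,\theta^*-\theta^\circ\rangle\ge0$.

Since $\theta^\circ$ is feasible, also $\langle F(\theta^*),\theta^\circ-\theta^*\rangle\ge0$. Adding these inequalities and using strong monotonicity and (13) gives

$$\|\theta^*-\theta^\circ\|\le2\|\nu\|\le2\sqrt{n+1}\,\beta^{-n-4}\le\tfrac14\beta^{-n-7/2}=\delta_{n-1}/4.$$

As $u_{n-1}^\circ=\delta_{n-1}b_{n-1}$, the stated estimate follows.

**The multiplier.** These bounds imply $\|\theta_n^*\|_\infty\le\frac14$. Because $\pi(c)\le\mathbf 1$ for every $c$, a small step from $\theta_n^*$ in direction $(0,e_k,1)$ stays in $\Omega_n$. By (1), $\lambda_k^*\le u_{n,k}^*+1+v_n^*\le2$. So Assumption 5 holds with $\Lambda_{\max}=2$. □

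### C.3 What a protocol can learn

Fix a $(T,R)$-protocol and draw $b$ uniformly. *Phase $k$*, for $1\le k\le R+1$, consists of the plays made after exactly $k-1$ rounds. Set

$$D=\frac{2(n-2)}{1-\rho^R},\qquad\ell_k=\Big\lceil\frac D2(1-\rho^k)\Big\rceil.$$

Then $0=\ell_0\le\dots\le\ell_R=n-2$, and

$$(m+2)\ell_k-m\ell_{k-1}\ge D-m,\qquad2n+D=4+(n-2)/\alpha.\tag{14}$$

Let $\mathbb P$ be the joint law of $b$, the protocol's random seeds and the observed costs. Let $\mathbb Q$ be the corresponding law when the mean costs in each phase $k\le R$ are replaced by $\mathrm{PR}_j^{(\ell_k)}$. Phase $R+1$ uses the true means under both laws.

**Lemma 4.** *Under $\mathbb Q$:*

*(a) For $k\le R$, the number $N_k$ of phase-$k$ plays with $\chi_{\ell_k+1}(\psi^t)>0$ satisfies $\mathbb E_{\mathbb Q}N_k\le2T\beta^{-m(\ell_k-\ell_{k-1}-6)}$.*

*(b) The output of player $n-1$ is independent of $b_{n-1}$.*

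*Proof.* Fix all random seeds and additive noise variables. These are independent of $b$. The run through round $k-1$, including whether and when that round occurs, is then a function of $b_{\le\ell_{k-1}}$. Fix this prefix too, and suppose that phase $k$ begins.

Consider the continuation up to time $T$ in which the phase-$k$ means stay in force and all further calls for a round are ignored. A player whose call is ignored deploys a fixed action from then on. The actual phase $k$ is an initial segment of this continuation. By triangularity and induction on time, the history of player $i$ in the continuation is a function of $b_{<i}$.

(a) Fix a time $t$ in the continuation. The event $\chi_{\ell_k+1}(\psi^t)>0$ requires

$$b_i=\lfloor u_i^t/\delta_i\rfloor\qquad\text{for all }i\text{ with }\ell_{k-1}<i\le\ell_k-6.$$

Each right side is a function of $b_{<i}$. Revealing the digits in order bounds the probability by $q^{-mh}$, where $h=\ell_k-\ell_{k-1}-6$. This bound is trivially true when $h\le0$. Since $q\le\beta$ and $(\beta/q)^{mn}\le2$, it is at most $2\beta^{-mh}$ for either sign of $h$. Summing over $t$ proves (a).

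(b) The run through round $R$ depends on $b$ only through $b_{\le n-2}$. If round $R$ never occurs, the same holds for the whole run. If it does occur, the argument above with $k=R+1$ shows that the final history of player $n-1$ is a function of $b_{<n-1}$. □

**Proof of Theorem 2.** By the chain rule for relative entropy and (12),

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac n2\sum_{k=1}^R\epsilon_{\ell_k}^4\,\mathbb E_{\mathbb Q}N_k.$$

Since $\epsilon_\ell^4=\beta^{-2n-2\ell-8}$, the relations (14) give

$$\epsilon_{\ell_k}^4\,\beta^{-m(\ell_k-\ell_{k-1}-6)}\le\eta:=\beta^{7m-12-(n-2)/\alpha}\qquad(1\le k\le R).$$

At most $n-2$ phases have $\ell_k>\ell_{k-1}$. By Lemma 4(a), each contributes at most $nT\eta$ to the relative entropy. Every other phase has $\epsilon_{\ell_k}^4\le\eta$, and together these phases contain at most $T$ plays. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le n^2T\eta$.

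Our choice of $p$ gives $T\le\beta^{(n-2m-2)/\alpha}$. Since $2m/\alpha\ge8m$,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le n^2\beta^{-12}\le1/8.$$

By Pinsker's inequality, the two laws have total variation distance at most $1/4$.

By Lemma 4(b), the event $\|\hat u_{n-1}-\delta_{n-1}b_{n-1}\|<\delta_{n-1}/2$ has $\mathbb Q$-probability at most $q^{-m}\le1/4$. Its $\mathbb P$-probability is therefore at most $1/2$. By Lemma 3 and averaging, there is a $b$ for which $\|\hat\theta-\theta^*\|\ge\delta_{n-1}/4$ with probability at least $1/2$.

Finally, $\beta\le(p_0+2)^4$ and $p_0\ge20n^2$ imply $\beta^{n+4}\le2p_0^{4(n+4)}$. Thus

$$\delta_{n-1}/4\ge2\beta^{-n-4}\ge p_0^{-4(n+4)}=T^{-\alpha\frac{n+4}{n-2m-2}}.\qquad\square$$

## D Regret of localized CLUBS (Theorem 3)

Let $R=\lceil(m+2)\log\log T\rceil$, and set

$$\rho'=\frac{2m+1}{2m+4},\qquad a_k=N^{-(1-(\rho')^k)/2},\qquad\varrho_k=2\sqrt{Ma_k/\mu}.$$

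Phase 1 uses $W=\Omega$. After phase $k$, the players apply the output rule of Algorithm 1 to all trials so far and obtain $\hat\theta^k$. In phase $k+1$ they compute responses on

$$W_i=\{\theta_i\in\Omega_i:\|\theta_i-\hat\theta_i^k\|\le2\varrho_k\}.$$

After phase $R$, they deploy $\hat\theta^R$ until time $T$.

**Accuracy.** Suppose all trials succeed. The proof of Proposition 1 uses only two properties of a trial with accuracy $a$: Lemma 2(a), and the implication

$$h(\lambda^*)\le4(m+1)a\quad\Longrightarrow\quad G(\lambda)\le Ma.\tag{15}$$

Both hold in phase 1. Suppose they hold through phase $k$. Since $a_0=1$, Proposition 1 applies to the first $k$ phases and gives $\|\hat\theta^k-\theta^*\|\le\varrho_k$. So the set $W$ of phase $k+1$ contains every point of $\Omega$ within distance $\varrho_k$ of $\theta^*$.

Lemma 2(a) then holds in phase $k+1$, because its proof applies (2) only at $\theta^*$. Under the premise of (15), the proof of Lemma 2(b) bounds the objective in (4) by $Ma_{k+1}$ on $W$. That objective is $\mu$-strongly concave and nonnegative at $\theta^*$. Its maximizer over $W$ therefore lies within distance $\sqrt{2Ma_{k+1}/\mu}<\varrho_k$ of $\theta^*$. This point is a local maximizer over $\Omega$, and hence a global one. So (15) holds in phase $k+1$, completing the induction.

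**Cumulative error.** Phase $k$ has $\widetilde{\mathcal O}(a_{k-1}^m/a_k^{m+2})$ plays, each within distance $\widetilde{\mathcal O}(\sqrt{a_{k-1}})$ of $\theta^*$. The schedule satisfies

$$a_{k-1}^{m+1/2}/a_k^{m+2}=N^{3/4},\qquad a_{k-1}\ge N^{-1/2}.$$

Each phase thus uses $\widetilde{\mathcal O}(N)$ plays and contributes $\widetilde{\mathcal O}(N^{3/4})$ to $\sum_t\|\psi^t-\theta^*\|$. Choose $N$ as in Appendix B, so that all phases fit into $T$ plays.

Since $(\rho')^R\le1/\log T$, we have $a_R\le eN^{-1/2}$. The plays after phase $R$ therefore contribute at most $T\varrho_R=\widetilde{\mathcal O}(T^{3/4})$. Some trial fails with probability at most $1/T$, which adds at most $2C\sqrt n$ to the expectation. This proves the bound on $\sum_t\mathbb E\|\psi^t-\theta^*\|$.

The violation $\mathcal R_g(T)$ is at most $L_g$ times this sum, because $g(\theta^*)\le0$. The regret $\mathcal R_i^{\rm NE}(T)$ is at most $\sup_\Omega\|F\|$ times this sum. A difference quotient at $o$ bounds each coordinate of $F(o)$ by $2\sqrt V/r_0+Lr_0$, so $\sup_\Omega\|F\|\le\kappa^{\mathcal O(1)}$. □
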